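# A SHORT CONVERGENCE PROOF FOR THE CONSTRAINED FORWARD-BACKWARD ALGORITHM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

To minimize a sum $f+g$ of convex functions over a closed convex set $C$, with $g$ smooth, Pustelnik, Chaux and Pesquet placed a Douglas-Rachford loop with unit parameters inside a forward-backward iteration. They showed that, if $C$ meets the interior of $\operatorname{dom}f$, the inner loop converges strongly to a proximal point. The outer loop then converges weakly to a solution, provided that one exists, its parameters are admissible and the inner loops are run long enough. We prove both results from the variational inequality of the proximity operator, using no subdifferential calculus, duality theorem or fixed point theory. The inner loop is handled by one increasing sequence of real numbers. As a by-product, it is enough that $C$ meets $\operatorname{dom}f$.

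## 1. INTRODUCTION

Variational methods for image recovery often combine a smooth fidelity term, a non-smooth penalty and a hard constraint. Let $\mathcal H$ be a real Hilbert space, and let $\Gamma_0(\mathcal H)$ be the class of proper lower semicontinuous convex functions from $\mathcal H$ to $]-\infty,+\infty]$. We consider the following model.

**Problem 1.1** Let $f,g\in\Gamma_0(\mathcal H)$, and let $C\subset\mathcal H$ be a closed convex set with $C\cap\operatorname{dom}f\neq\emptyset$. Suppose that $g$ is differentiable at every point of $C$ and that $\nabla g$ is $\beta$-Lipschitz continuous on $C$, where $\beta>0$. Minimize $f+g$ over $C$.

Write $\iota_C$ for the function equal to $0$ on $C$ and to $+\infty$ elsewhere. For $h\in\Gamma_0(\mathcal H)$, Moreau's proximal point $\operatorname{prox}_hv$ is the unique minimizer of $h+\frac12\|\cdot-v\|^2$. In particular, $P_C=\operatorname{prox}_{\iota_C}$ is the projection onto $C$.

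The main result of Pustelnik, Chaux and Pesquet [1] assumes that $C\cap\operatorname{int}(\operatorname{dom}f)\neq\emptyset$. It says that a Douglas-Rachford iteration with unit parameters converges strongly to $\operatorname{prox}_{\iota_C+f}x$, and does so in one step when $\operatorname{prox}_fx\in C$ [1, Proposition 3.2]. The weak convergence of their nested algorithm, with sufficiently long inner loops, is deduced from it [1, Section 4.2].

The shortest earlier proof known to us has three stages.

1. The Douglas-Rachford map is shown to have a fixed point. This is where the interior point is used. It takes the subdifferential sum rule, which rests on a separation argument and on the continuity of $f$ inside its domain, itself a Baire category result in infinite dimension [2].
2. The decrease of the distance to this fixed point is estimated, following Lions and Mercier [3]. See [4, Proposition 3.6], which also covers non-unit parameters, and the compact computation in [5, Lemma 3.6].
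3. The inexact forward-backward theorem of Combettes and Wajs [6] is invoked. Its proof uses the Baillon-Haddad theorem and the theory of averaged operators.

Stage 2 takes only a few lines once the fixed point is granted. Our simplification is to do without the fixed point. One elementary argument replaces stages 1 and 2 together, and a direct estimate of function values replaces stage 3. None of the theorems just listed is used, and the interior point assumption disappears.

Several ideas are borrowed. Following an increasing dual value, with no qualification condition, is the classical approach to Dykstra's algorithm [7, 8, 9]. Up to sign, our increasing sequence is the Douglas-Rachford envelope [10] of a dual problem. Its monotonicity is a counterpart of the estimate of Themelis and Patrinos [11, Theorem 4.1], at the limiting step-size which their statement excludes. Ryu, Liu and Yin [12, Lemma 5] telescoped the squared norms of Douglas-Rachford iterates in the absence of a fixed point, and obtained ergodic and subsequential convergence of the values in finite dimension. For the outer loop, we use the standard proximal gradient inequality [13] in the manner of [14, 15], and we end with Opial's argument [16]. Our contribution is to combine these ideas into a short complete proof. We have not found Proposition 3.1 in the literature under the sole condition $C\cap\operatorname{dom}f\ne\emptyset$.

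Section 2 collects the elementary facts that we need. The inner loop is treated in Section 3 and the nested algorithm in Section 4, where we also show that an inner loop must not be stopped merely because two consecutive projections agree. Section 5 checks the assumptions for the restoration model of [1].

## 2. BASIC PROPERTIES OF PROXIMITY OPERATORS

Besides the fact that proximity operators are well defined, we use the weak sequential compactness of closed balls in $\mathcal H$ and the following standard properties.

**Proposition 2.1** *Let $h\in\Gamma_0(\mathcal H)$, $v\in\mathcal H$ and $p=\operatorname{prox}_hv$.*

*(i) For every $q\in\mathcal H$,*
$$h(q)\ge h(p)+\langle v-p\mid q-p\rangle. \tag{1}$$

*(ii) Closed convex sets are weakly sequentially closed, and $h$ is weakly sequentially lower semicontinuous.*

*Proof.* (i) For $t\in\,]0,1[$, comparing $p$ with $p+t(q-p)$ and using convexity gives
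$$0\le t\big(h(q)-h(p)\big)+t\langle p-v\mid q-p\rangle+\tfrac{t^2}2\|q-p\|^2 .$$
Divide by $t$ and let $t\to0$.

(ii) If points $c_k$ of a closed convex set $D$ converge weakly to $c$, then $\langle c-P_Dc\mid c_k-P_Dc\rangle\le0$ by (1). In the limit, $c=P_Dc$. Now apply this to the lower level sets of $h$. $\square$

## 3. ITERATIVE COMPUTATION OF $\operatorname{prox}_{\iota_C+f}$

Given $x,z_0\in\mathcal H$, the iteration of [1, Proposition 3.2] reads
$$y_m=P_C\Big(\frac{z_m+x}2\Big),\qquad w_m=\operatorname{prox}_f(2y_m-z_m),\qquad z_{m+1}=z_m+w_m-y_m. \tag{2}$$
The point $y_m$ is denoted by $z_{m+\frac12}$ in [1].

**Proposition 3.1** *Let $f\in\Gamma_0(\mathcal H)$, let $C$ be a closed convex set with $C\cap\operatorname{dom}f\ne\emptyset$, and set $p=\operatorname{prox}_{\iota_C+f}x$.*

*(i) For every $z_0\in\mathcal H$, the sequences $(y_m)$ and $(w_m)$ converge strongly to $p$.*

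*(ii) If $z_0=2\operatorname{prox}_fx-x$ and $\operatorname{prox}_fx\in C$, then $y_m=p$ for every $m\in\mathbb N$.*

*Proof.* (i) The point $p$ minimizes $\varphi=f+\frac12\|\cdot-x\|^2$ over $C$. Set
$$u_m=z_m+x-2y_m,\qquad d_m=w_m-y_m,\qquad \ell_m=\varphi(w_m)+\langle u_m\mid d_m\rangle .$$
We show that $\ell_m$ increases to $\varphi(p)$, and that the gap controls $\|w_m-p\|$.

*Step 1: $\ell_m$ is a lower bound.* Apply (1) to the projection $y_m$ and to $w_m=\operatorname{prox}_f(x-u_m)$. For all $y\in C$ and $w\in\mathcal H$, this gives
$$\langle u_m\mid y-y_m\rangle\le0,\qquad \varphi(w)+\langle u_m\mid w-w_m\rangle\ge\varphi(w_m)+\tfrac12\|w-w_m\|^2. \tag{3}$$
Therefore
$$\varphi(w)+\langle u_m\mid w-y\rangle\ge\ell_m+\tfrac12\|w-w_m\|^2. \tag{4}$$
The choice $w=y=p$ yields
$$\tfrac12\|w_m-p\|^2\le\varphi(p)-\ell_m. \tag{5}$$

*Step 2: $\ell_m$ increases.* Write $\Delta u=u_{m+1}-u_m$, and similarly $\Delta w$ and $\Delta y$. The first inequality in (3), at the indices $m$ and $m+1$, gives $\langle\Delta u\mid\Delta y\rangle\ge0$. By (2), $\Delta u=d_m-2\Delta y$, and so
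$$d_{m+1}=\Delta w+\Delta u+\Delta y=\tfrac12d_m+\Delta w+\tfrac12\Delta u. \tag{6}$$
The choice $(w,y)=(w_{m+1},y_{m+1})$ in (4), followed by the first equality in (6), yields
$$\ell_{m+1}-\ell_m\ \ge\ \tfrac12\|\Delta w\|^2+\langle\Delta u\mid d_{m+1}\rangle\ \ge\ \tfrac12\|\Delta w+\Delta u\|^2+\tfrac12\|\Delta u\|^2. \tag{7}$$
By (5) and (7), $(\ell_m)$ has a finite limit, $(w_m)$ is bounded, and $\Delta u$ and $\Delta w$ tend to $0$. Then (6) gives $\|d_{m+1}\|\le\frac12\|d_m\|+o(1)$. Hence $d_m\to0$, and $(y_m)$ is bounded.

*Step 3: the limit is $\varphi(p)$.* Since $y_m\in C$ and $d_m\to0$, every weak cluster point of the bounded sequence $(w_m)$ lies in $C$. Thus $\liminf\varphi(w_m)\ge\varphi(p)$, by Proposition 2.1(ii). Moreover, $u_m-z_m=x-2y_m$ is bounded and $z_{m+1}-z_m=d_m\to0$, so that
$$\langle u_m\mid d_m\rangle=\tfrac12\|z_{m+1}\|^2-\tfrac12\|z_m\|^2+o(1).$$
The increments of a nonnegative sequence cannot eventually stay below a negative constant. Hence $\limsup\langle u_m\mid d_m\rangle\ge0$. It follows that $\lim\ell_m\ge\varphi(p)$. By (5), $w_m\to p$, and $y_m=w_m-d_m\to p$.

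(ii) Here $y_0=\operatorname{prox}_fx$ and $2y_0-z_0=x$. So $w_0=y_0$ and $z_1=z_0$. The sequence $(y_m)$ is therefore constant, and it equals $p$ by (i). $\square$

The proof does not require $(z_m)$ to be bounded, and it covers cases where no fixed point exists.

**Example 3.2** Let $\mathcal H=\mathbb R$ and $C=\,]-\infty,0]$. Let $f(\xi)=-\sqrt\xi$ for $\xi\ge0$, and $f(\xi)=+\infty$ otherwise. Since $f$ has slope $-\infty$ at $0$, inequality (1) shows that $\operatorname{prox}_f$ takes only positive values. Hence $w_0>0\ge y_0$ for every $z_0$, and (2) has no fixed point. Proposition 3.1 still applies, because $C\cap\operatorname{dom}f=\{0\}$.

## 4. CONVERGENCE OF THE MINIMIZATION METHOD

### 4.1 Forward-backward iteration

We return to Problem 1.1. The outer iteration is
$$p_n=\operatorname{prox}_{\iota_C+\gamma_nf}\big(x_n-\gamma_n\nabla g(x_n)\big),\qquad x_{n+1}=x_n+\lambda_n(p_n+a_n-x_n), \tag{8}$$
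where $a_n$ is the error made in computing $p_n$. The conditions on the parameters are those of [1].

**Assumption 4.1**

(i) $0<\underline\gamma\le\gamma_n\le\overline\gamma<2/\beta$ for every $n$.

(ii) $0<\underline\lambda\le\lambda_n\le1$ for every $n$.

(iii) $\sum_n\|a_n\|<+\infty$.

**Proposition 4.2** *Suppose that Problem 1.1 has a solution and that Assumption 4.1 holds. Then every sequence $(x_n)$ in $C$ which satisfies (8) converges weakly to a solution.*

*Proof.* Set $J=f+g$ and $r_n=x_n-p_n$, and let $q\in C\cap\operatorname{dom}f$. We have
$$\begin{aligned}
f(p_n)-f(q)&\le\langle\gamma_n^{-1}r_n-\nabla g(x_n)\mid p_n-q\rangle,\\
g(x_n)-g(q)&\le\langle\nabla g(x_n)\mid x_n-q\rangle,\\
g(p_n)-g(x_n)&\le\langle\nabla g(x_n)\mid p_n-x_n\rangle+\tfrac\beta2\|r_n\|^2 .
\end{aligned}$$
These follow respectively from (1), from convexity, and from integrating $\nabla g$ along $[x_n,p_n]\subset C$. Their sum is
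$$J(p_n)-J(q)\le\gamma_n^{-1}\langle r_n\mid p_n-q\rangle+\tfrac\beta2\|r_n\|^2. \tag{9}$$

*Step 1: $\sum\|r_n\|^2<+\infty$.* As $J(x_n)$ may be infinite, we evaluate $J$ along a nearby sequence in $C\cap\operatorname{dom}f$, given by
$$q_0=p_0,\qquad q_{n+1}=(1-\lambda_n)q_n+\lambda_np_n .$$
The differences $e_n=x_n-q_n$ satisfy $\|e_{n+1}\|\le(1-\underline\lambda)\|e_n\|+\|a_n\|$. So $(\|e_n\|)$ is summable, and hence square summable.

Define $c>0$ by $2c=1/\overline\gamma-\beta/2$, and let $K=1/(4c\underline\gamma^2)$. Since $p_n-q_n=e_n-r_n$, inequality (9) gives
$$J(p_n)-J(q_n)\le-2c\|r_n\|^2+\underline\gamma^{-1}\|r_n\|\,\|e_n\|\le-c\|r_n\|^2+K\|e_n\|^2 .$$
By convexity,
$$J(q_{n+1})-J(q_n)\le\lambda_n\big(J(p_n)-J(q_n)\big)\le-c\underline\lambda\|r_n\|^2+K\|e_n\|^2 .$$
Summing proves the claim, because $J$ is bounded below on $C$.

*Step 2: $\|x_n-s\|$ converges for every solution $s$.* With $q=s$, the left-hand side of (9) is nonnegative. Since $\gamma_n\beta<2$, we get $\langle r_n\mid p_n-s\rangle\ge-\|r_n\|^2$, that is, $\|p_n-s\|^2\le\|x_n-s\|^2+\|r_n\|^2$. By (8),
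$$\|x_{n+1}-s\|\le\big(\|x_n-s\|^2+\|r_n\|^2\big)^{1/2}+\|a_n\| .$$
The triangle inequality in $\mathbb R^2$ now shows that
$$\Big(\|x_n-s\|^2+\sum_{k\ge n}\|r_k\|^2\Big)^{1/2}+\sum_{k\ge n}\|a_k\|$$
is nonincreasing in $n$. Both tails tend to $0$, so $\|x_n-s\|$ converges.

*Step 3: weak convergence.* The sequences $(x_n)$ and $(p_n)$ are bounded, and they have the same weak cluster points since $r_n\to0$. Inequality (9) with $q=s$ gives $J(p_n)\to\min_CJ$. By Proposition 2.1(ii), all these cluster points are solutions. If $s$ and $s'$ are two of them, Step 2 shows that $\langle x_n\mid s-s'\rangle$ converges. Its limit equals both $\langle s\mid s-s'\rangle$ and $\langle s'\mid s-s'\rangle$, so $s=s'$. $\square$

### 4.2 Nested algorithm

The method of [1] evaluates $p_n$ approximately by means of (2).

**Algorithm 4.1** Choose $x_0\in C$. For $n=0,1,\dots$:

1. Set $x_n'=x_n-\gamma_n\nabla g(x_n)$ and $z_{n,0}=2\operatorname{prox}_{\gamma_nf}x_n'-x_n'$.
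2. For $m=0,\dots,M_n$, compute
$$y_{n,m}=P_C\Big(\frac{z_{n,m}+x_n'}2\Big),\qquad z_{n,m+1}=z_{n,m}+\operatorname{prox}_{\gamma_nf}(2y_{n,m}-z_{n,m})-y_{n,m}.$$
3. Set $x_{n+1}=x_n+\lambda_n(y_{n,M_n}-x_n)$.

**Theorem 4.3** *Suppose that Problem 1.1 has a solution and that Assumption 4.1(i)–(ii) holds. At each iteration $n$ there is an integer $\overline M_n$, depending on $n$ and on the current point $x_n$, with the following property. If $M_n\ge\overline M_n$ for all sufficiently large $n$, then the sequence $(x_n)$ of Algorithm 4.1 lies in $C$ and converges weakly to a solution to Problem 1.1.*

*Proof.* Since $x_0$ and all the $y_{n,m}$ belong to $C$, so do all the $x_n$. They satisfy (8) with $a_n=y_{n,M_n}-p_n$. Fix a summable sequence of positive numbers $\varepsilon_n$. Proposition 3.1(i), applied to $\gamma_nf$ and $x_n'$, provides $\overline M_n$ such that $\|y_{n,m}-p_n\|\le\varepsilon_n$ for every $m\ge\overline M_n$. Assumption 4.1(iii) then holds, and Proposition 4.2 applies. $\square$

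As in the argument of [1, Section 4.2], the error $a_n$ is that of the inner iterate of index $M_n$. The listing in [1] also allows an early exit from the inner loop. Exiting when $z_{n,m+1}=z_{n,m}$ does not change the output, so Theorem 4.3 covers this test. If the test is instead taken to be $y_{n,m}=y_{n,m-1}$, the convergence statement is false, even under the assumptions of [1].

**Example 4.4** Let $\mathcal H=\mathbb R^2$, $C=\,]-\infty,0]^2$, $f(\xi_1,\xi_2)=\frac12(\xi_1-\xi_2)^2$ and $g=\frac12\|\cdot-x\|^2$, where $x=(-1,8)$. Take $\gamma_n=\lambda_n=1$, so that $x_n'=x$ for every $n$. Since
$$\operatorname{prox}_f(\xi_1,\xi_2)=\tfrac13(2\xi_1+\xi_2,\ \xi_1+2\xi_2),$$
we find
$$z_{n,0}=(5,2),\qquad y_{n,0}=P_C(2,5)=0,\qquad z_{n,1}=(1,-1),\qquad y_{n,1}=P_C(0,\tfrac72)=0 .$$
Exiting at this point gives $x_n=0$ for every $n\ge1$, however large $M_n$ is. But $0$ is not a solution, since $(f+g)(-\frac12,0)=\frac{129}4<\frac{65}2=(f+g)(0)$.

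## 5. APPLICATION TO THE RESTORATION MODEL

In [1, Section 5], $\mathcal H=\mathbb R^K$, the penalty $f$ is finite and convex, and
$$g(x)=\sum_{i=1}^N\psi_i\big((TF^*x)^{(i)}\big),\qquad \psi_i(\mu)=\begin{cases}\dfrac{(\mu-z^{(i)})^2}{2(\alpha_1\mu+\alpha_0)}&\text{if }\mu\ge\delta,\\[1ex]+\infty&\text{otherwise.}\end{cases}$$
Here $T$ is the blur, $F^*$ is a frame synthesis operator, $z$ is the observed image, $\alpha_1\ge0$ and $\alpha_1\delta+\alpha_0>0$. The function $g$ can take the value $+\infty$, which is why Problem 1.1 asks for smoothness on $C$ only.

On $]\delta,+\infty[$, the second derivative $\psi_i''(\mu)=(\alpha_1z^{(i)}+\alpha_0)^2/(\alpha_1\mu+\alpha_0)^3$ is nonnegative and bounded. The model is therefore an instance of Problem 1.1 whenever $C$ is a nonempty closed convex set with $TF^*(C)\subset\,]\delta,+\infty[^N$. If $C$ is also bounded, as for a range constraint in an orthonormal wavelet basis, then a solution exists and Theorem 4.3 applies.

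## 6. CONCLUSION

We have proved the convergence results of [1] from two inequalities, (4) for the inner loop and (9) for the outer one. Each is applied once at a solution and once along the iteration. No fixed point of the Douglas-Rachford map has to be produced, so the sum rule is not needed, and $C\cap\operatorname{dom}f\ne\emptyset$ replaces the interior point condition. As in [1], the inner parameters equal one, and the required number of inner iterations is not quantified.
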